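# When Does Predictive Control Preserve the Incremental Stability of an LSTM Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the Incremental Input-to-State Stability (δISS) of a Long Short-Term Memory (LSTM) model is inherited by the Model Predictive Control (MPC) loop built on it. We consider the output-feedback scheme of Terzi, Bonassi, Farina and Scattolini, whose terminal cost is a quadratic form, with a 2×2 Lyapunov matrix $P$, in the norms of the two state components. If $P$ is diagonal and the input set-point is interior, the loop is locally δISS with respect to small output disturbances. For every other admissible $P$ this guarantee is lost, provided the stability certificate comes from a network with nonzero recurrent weights in its candidate and output gate. Indeed, for any horizon and any $m$ we construct a network with the same certificate for which every sufficiently small nonzero constant offset produces $2^m$ stable periodic solutions, of size proportional to the offset, with no active constraint. A negative off-diagonal entry can destabilize even the nominal loop, so the published stability theorem needs an additional hypothesis. Finally, for unconstrained linear plants and any horizon, a squared norm used as terminal cost preserves δISS in all designs satisfying the open-loop terminal decrease condition if and only if it comes from an inner product.

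## I. Introduction

Recurrent neural networks identified from plant data have become a common source of prediction models for control [1]. Among them, Long Short-Term Memory (LSTM) networks [2] are valued for their accuracy on processes with slow dynamics. Since their state has no physical meaning and cannot be measured, the model is usually required to forget its initialization. Incremental Input-to-State Stability (δISS) [3] expresses this requirement. It implies, in particular, that a constant input leads to a single steady state.

Contraction conditions for LSTM networks were given by Miller and Hardt [4]. Terzi et al. [5] obtained a δISS test from a 2×2 nonnegative matrix that bounds the evolution of the norms of the two state components. They used the same matrix to design an observer and a Model Predictive Controller (MPC), whose terminal cost is a quadratic form in these two norms. The weight of this form may be any solution $P$ of a Lyapunov inequality. This terminal cost reappears in the offset-free scheme of Schimperna and Magni [6], where zero error on the real plant is established under the assumption that the loop still converges. A design based instead on a minimum horizon is due to Bonassi et al. [7].

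In [5] the model is incrementally stable, but the closed loop is only claimed to be asymptotically stable. The difference matters as soon as the model is imperfect. Inherent robustness arguments [8] show that small disturbances keep the state near the set-point, but they do not show that it settles. The classical examples of nonrobust MPC [9] rely on state or terminal constraints, which are absent here. Sufficient conditions for incremental stability of predictive loops have been derived from regularity of the closed-loop map [10] and, recently, from multiplier methods [11]. We are not aware of a result identifying which terminal costs preserve the property.

In this paper we settle the question for the scheme of [5]. The answer depends on the off-diagonal entry $p_{12}$ of $P$.

First, the loop is exponentially input-to-state stable if $p_{12}\ge0$, while for every horizon some designs with $p_{12}<0$ are nominally unstable. Theorem 4 of [5] therefore does not hold as stated.

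Then, for interior set-points, we prove that the loop is locally δISS if $p_{12}=0$. Our main result is the converse, under a mild assumption on the 2×2 matrix. Whenever $p_{12}\neq0$, there is a network with that matrix for which an arbitrarily small sensor offset makes the loop repeat forever any binary word of a prescribed length. This covers the usual choice of $P$ through the Lyapunov equation, and increasing the input weight does not remove the effect. A diagonal replacement for that choice is given in closed form.

Lastly, we show that the phenomenon is not peculiar to LSTM networks. Among squared norms, only the quadratic ones preserve δISS in all compatible linear designs, in the sense of Section III-D. This is akin to the characterization of inner-product spaces through nonexpansive nearest-point maps [12], although our proof does not use it.

The negative results concern the worst case: the networks are built for the given horizon, and we do not claim that a typical trained network oscillates.

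Section II recalls the model, Section III describes the control scheme and states the results, and Section IV applies them to the data of [5]. Conclusions are drawn in Section V, and all proofs are collected in the Appendix.

**Notation and basic definitions.** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_\infty$ for the maximum absolute row sum, $\rho(\cdot)$ for the spectral radius, and $\|v\|_M^2=v^TMv$. The symbol $\circ$ is the entrywise product, and $\le$ is understood entrywise. For $\chi=(x,\xi)$ we set
$$\Delta(\chi)=\begin{bmatrix}\|x\|&\|\xi\|\end{bmatrix}^T .$$
The letter $c$ denotes positive constants that may change from line to line.

**Definition 1 (δISS [3]).** A system with state $z$ and input $w$ is δISS in $\mathcal Z$ with respect to $\mathcal W$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two solutions starting in $\mathcal Z$, with inputs in $\mathcal W$, satisfy
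$$\|z_1(k)-z_2(k)\|\le\beta(\|z_1(0)-z_2(0)\|,k)+\gamma\Big(\sup_{h\ge0}\|w_1(h)-w_2(h)\|\Big).\tag{1}$$
It is *locally δISS* at $\bar z$ if (1) holds for initial states in $\mathcal Z$ close enough to $\bar z$ and for small enough inputs.

## II. LSTM networks

### A. State space form

The network has input $u\in\mathcal U=[-u_{\max},u_{\max}]^{n_u}$, cell state $x\in\mathbb R^{n_x}$ and output state $\xi\in\mathbb R^{n_x}$:
$$\begin{aligned}
x^+&=\sigma(W_fu+U_f\xi+b_f)\circ x+\sigma(W_iu+U_i\xi+b_i)\circ\tanh(W_cu+U_c\xi+b_c),\\
\xi^+&=\sigma(W_ou+U_o\xi+b_o)\circ\tanh(x^+),\\
y&=C\xi+b_y .
\end{aligned}\tag{2}$$
Here $\sigma$ is the logistic function. The three logistic factors are the forget, input and output gates, and the term indexed by $c$ is the candidate. We abbreviate the state equations as $\chi^+=f(\chi,u)$.

### B. Bounds and stability properties

Following [5], let
$$\bar\sigma^\star=\sigma(\|[W_\star u_{\max}\ \ U_\star\ \ b_\star]\|_\infty),\quad \star\in\{f,i,o\},\qquad \bar\sigma^c=\tanh(\|[W_cu_{\max}\ \ U_c\ \ b_c]\|_\infty).$$
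The trivial case $\bar\sigma^c=0$ is excluded. With $x_{\max}=\bar\sigma^i\bar\sigma^c/(1-\bar\sigma^f)$, the box $\mathcal X=[-x_{\max},x_{\max}]^{n_x}\times[-1,1]^{n_x}$ is invariant. The *comparison matrix* is
$$A_\delta=\begin{bmatrix}\bar\sigma^f&\alpha\\ \bar\sigma^o\bar\sigma^f&\bar\sigma^o\alpha+\nu\end{bmatrix},\qquad
\begin{aligned}\alpha&=\tfrac14x_{\max}\|U_f\|+\bar\sigma^i\|U_c\|+\tfrac14\bar\sigma^c\|U_i\|,\\ \nu&=\tfrac14\tanh(x_{\max})\|U_o\|.\end{aligned}\tag{3}$$
The proof of [5, Theorem 2] shows that
$$\Delta\big(f(\chi_1,u)-f(\chi_2,u)\big)\le A_\delta\,\Delta(\chi_1-\chi_2)\tag{4}$$
for $u\in\mathcal U$, $\chi_2\in\mathcal X$ and $\chi_1\in\mathbb R^{n_x}\times[-1,1]^{n_x}$. It splits each difference of products as $a_1\circ(b_1-b_2)+b_2\circ(a_1-a_2)$, where $a$ is the gate. This is why only the cell state of $\chi_2$ needs a bound.

We call the network *certified* if $\rho(A_\delta)<1$. A certified network is δISS in $\mathcal X$ [5], and each $\bar u\in\mathcal U$ has a unique equilibrium $\bar\chi\in\mathcal X$, with output $\bar y$.

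## III. Control design

### A. Observer design

As in [5, Section III-C], the plant is (2) with measured output $y_m=y+w$, where $w$ represents the mismatch. We assume $\|w\|\le1$. The observer
$$\hat\chi^+=\hat f(\hat\chi,u,y_m-\hat y),\qquad \hat y=C\hat\xi+b_y,\tag{5}$$
is a copy of (2) in which $L_\star(y_m-\hat y)$ is added to the argument of each gate $\star\in\{f,i,o\}$.

Let $\hat A$ be obtained from (3) by two substitutions. The norms $\|U_\star\|$, $\star\in\{f,i,o\}$, become $\|U_\star-L_\star C\|$. The factors $\bar\sigma^f,\bar\sigma^o$ displayed in the matrix become $\sigma(\|[W_\star u_{\max}\ \ U_\star-L_\star C\ \ b_\star\ \ L_\star C]\|_\infty)$. For $w=0$, $\chi\in\mathcal X$ and $\hat\xi\in[-1,1]^{n_x}$, the same splitting gives [5, Theorem 3]
$$\Delta(\hat\chi^+-\chi^+)\le\hat A\,\Delta(\hat\chi-\chi).\tag{6}$$

**Assumption 1.** The network is certified and $\rho(\hat A)<1$.

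The forget gates of the observer are bounded by some $\varphi<1$. Let $\hat{\mathcal X}$ be the box $\mathcal X$ with $x_{\max}$ replaced by $\max\{x_{\max},1/(1-\varphi)\}$. It is invariant for both (2) and (5). The closed-loop state $z=(\chi,\hat\chi)$ thus evolves in $\mathcal Z=\mathcal X\times\hat{\mathcal X}$, and the set-point is $\bar z=(\bar\chi,\bar\chi)$.

### B. Model Predictive Control design

The controller of [5] minimizes, over $U=(u_0,\dots,u_{N-1})\in\mathcal U^N$, the cost
$$J(\hat\chi,U)=\sum_{i=0}^{N-1}\Big(\|\chi_i-\bar\chi\|_Q^2+\|u_i-\bar u\|_R^2\Big)+\|\Delta(\chi_N-\bar\chi)\|_P^2,\tag{7}$$
where $\chi_0=\hat\chi$, $\chi_{i+1}=f(\chi_i,u_i)$ and $Q,R\succ0$. It applies the first move of a global minimizer. When there are several minimizers, our statements hold for every choice among them.

We call $P=[p_{ij}]\succ0$ *admissible* if it satisfies the design condition of [5]:
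$$A_\delta^TPA_\delta-P+qI\prec0,\qquad q=\lambda_{\max}(Q).\tag{8}$$
The most direct way to meet (8) is to solve
$$A_\delta^TPA_\delta-P+q'I=0,\qquad q'>q.\tag{9}$$
Nonnegative Schur matrices are known to admit diagonal Lyapunov functions as well [13]. The following version is convenient here.

**Proposition 1.** *Let the network be certified with $\alpha>0$, let $P$ solve (9), and let $v$ be a positive Perron eigenvector of $A_\delta$. Then $p_{12}>0$, and*
$$P_d=\operatorname{diag}\big(p_{11}+p_{12}v_2/v_1,\ \ p_{22}+p_{12}v_1/v_2\big)\tag{10}$$
*is admissible. Moreover, $P_d\succeq P$ and $v^TP_dv=v^TPv$.*

**Theorem 1.**

*(a) Under Assumption 1, if $P$ is admissible and $p_{12}\ge0$, there are $c>0$ and $\lambda\in(0,1)$ such that every solution starting in $\mathcal Z$ satisfies*
$$\|z(k)-\bar z\|\le c\lambda^k\|z(0)-\bar z\|+c\sup_h\|w(h)\|.\tag{11}$$

*(b) For every $N\ge1$ there is a certified single-input network with $N+1$ neurons and $(\bar u,\bar\chi)=(0,0)$ with the following property. For all $Q,R\succ0$, some admissible $P$ with $p_{12}<0$ makes $\bar z$ unstable for $w=0$, whatever the observer gains.*

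**Remark 1.** Theorem 4 of [5] asserts asymptotic stability for every admissible $P$. Its proof passes from $\Delta^+\le A_\delta\Delta$ to $\|\Delta^+\|_P\le\|A_\delta\Delta\|_P$. This step is valid if $p_{12}\ge0$, and part (b) shows that the conclusion can fail otherwise.

### C. Model-plant mismatch and incremental stability

The bound (11) confines the state to a small ball, but does not describe the motion inside it. For diagonal $P$ this motion is simple.

**Theorem 2.** *Let Assumption 1 hold, let $P$ be admissible and diagonal, and let $\bar u$ be interior to $\mathcal U$. There is $\bar w>0$ such that, for disturbances bounded by $\bar w$:*

*(a) the loop is locally δISS at $\bar z$;*

*(b) any two solutions in $\mathcal Z$ with the same disturbance approach each other exponentially, and for constant $w$ all of them converge to one equilibrium;*

*(c) if $\lambda_{\min}(R)$ exceeds a threshold depending on the other data, the loop is δISS in all of $\mathcal Z$.*

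The proof follows the familiar route from exponential stability and smoothness to incremental stability; compare [10]. The next theorem shows that the diagonal structure cannot be relaxed at all.

**Theorem 3.** *Let $A_\delta$ be the comparison matrix of a certified network with $U_c\ne0$ and $U_o\ne0$. Fix $N,m\ge1$, $q,r_0>0$, and an admissible $P$ with $p_{12}\ne0$. Then there are a single-input single-output network with the same $A_\delta$, and observer gains with $\hat A=A_\delta$ that minimize $\|\hat A\|$, such that the following holds for $\bar u=0$, $Q=qI$ and each $R\ge r_0$.*

*There are $\bar w,c>0$ such that, for every constant $w$ with $0<|w|\le\bar w$ and every $m$-periodic sequence $s(k)\in\{-1,1\}$, the loop has a locally exponentially stable $m$-periodic solution in $\mathcal Z$ with*
$$s(k)u(k)\ge |w|/c,\qquad s(k)\big(y(k+1)-\bar y\big)\ge|w|/c,\qquad\|z(k)-\bar z\|\le c|w|.$$
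*Along this solution the minimizer of (7) is unique and the input constraints are inactive. For the given $R$, these solutions persist, with the same $\bar w$, under all sufficiently small changes of the weights and gains, the set-point $(\bar\chi,\bar y)$ being recomputed.*

For $m=1$ the loop has two stable equilibria, and for $m\ge2$ it also has sustained oscillations. Since distinct periodic solutions with the same $w$ contradict (1), Theorems 2 and 3 give the announced characterization.

**Corollary 1.** *Let $A_\delta$ be as in Theorem 3, and fix $N$, $Q=qI$, $R=rI$ and an admissible $P$. The loop is locally δISS for all networks with comparison matrix $A_\delta$, all observers with $\rho(\hat A)<1$ and all interior $\bar u$ if and only if $P$ is diagonal.*

**Remark 2.** The cause is the cross term $2p_{12}\|x_N-\bar x\|\,\|\xi_N-\bar\xi\|$. An offset entering through the observer can keep the second factor close to a fixed multiple of $|w|$. The term then grows linearly in $\|x_N-\bar x\|$, and for small moves it dominates any quadratic input cost. In a limiting form of our construction, the normalized input obeys $v(k)=\operatorname{sat}(2v(k-m))$ if $p_{12}>0$, and $v(k)=\operatorname{sign}v(k-m)$ if $p_{12}<0$. Both recursions store $m$ bits. The amplitude in the construction is a small multiple of $|w|$. For $p_{12}>0$, (11) shows that a larger order in $|w|$ is impossible.

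### D. General terminal norms

For $p_{12}\ge0$ the terminal cost in (7) is the square of a norm, and it is quadratic exactly when $p_{12}=0$. One may hope that another norm, for instance a polyhedral one, behaves better.

Let $|\cdot|$ be any norm on $\mathbb R^n$, and consider the plant $\chi^+=A\chi+Bu+d$ with measured state. The controller predicts with $d=0$ and minimizes, without constraints,
$$\sum_{i=0}^{N-1}\big(\|\chi_i\|_Q^2+\|u_i\|_R^2\big)+|\chi_N|^2.\tag{12}$$
We call the design $(A,B,Q,R)$, with $Q,R\succ0$, *compatible* if $|A\chi|^2+\|\chi\|_Q^2\le|\chi|^2$ for all $\chi$. This is the counterpart of (8), and it ensures global exponential stability for $d=0$ by the standard argument [14].

**Theorem 4.** *Fix $N\ge1$. If $|\cdot|$ comes from an inner product, every compatible design gives a loop that is δISS with respect to $d$. Otherwise there are a compatible single-input design and a vector $d_0$ such that, for every $t\ne0$, the loop with $d=td_0$ has two distinct equilibria. In particular, this loop is not locally δISS at the origin.*

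## IV. Illustrative example

For the pH reactor, [5] reports $\|U_c\|=0.4$, $\|U_o\|=0.01$, $N=10$, $Q=I$, $R=5$ and
$$A_\delta=\begin{bmatrix}0.819&0.215\\0.502&0.135\end{bmatrix}.$$
The value of $P$ is not given there. The Perron eigenvector has $v_2/v_1\approx0.615$, and (8) allows all three signs of $p_{12}$:
$$P_+\approx\begin{bmatrix}11.8&2.8\\2.8&1.8\end{bmatrix},\qquad P_d\approx\begin{bmatrix}13.5&0\\0&6.4\end{bmatrix},\qquad P_-=\begin{bmatrix}15&-2\\-2&10\end{bmatrix}.$$
Here $P_+$ solves (9) with $q'=1.1$, and $P_d$ is obtained from it by (10). The matrix $P_-$ is admissible because
$$P_--A_\delta^TP_-A_\delta-I\approx\begin{bmatrix}3.06&-4.88\\-4.88&8.24\end{bmatrix}\succ0.$$

With $P_d$ and an interior set-point, Theorem 2 guarantees a unique steady state under every sufficiently small constant output offset. With $P_+$ or $P_-$, Theorem 3 provides another network, with the same $A_\delta$ and the same tuning, whose loop can oscillate indefinitely. This says nothing against the trained pH network itself. It shows that the quantities used in the design do not suffice to exclude oscillations unless $P$ is diagonal.

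## V. Conclusion

For the scheme of [5], under the assumptions of Corollary 1, the incremental stability of the model is guaranteed to carry over locally to the closed loop exactly when the terminal weight is diagonal. A positive off-diagonal entry retains input-to-state stability but allows many coexisting oscillations, while a negative one may destroy nominal stability. The remedy (10) changes only the 2×2 weight. Theorem 4 shows that, for linear plants, every non-quadratic squared norm has a similar defect.

It remains to be determined how often these oscillations occur in trained networks, and how long a horizon removes them for a fixed network. Set-points on the boundary of $\mathcal U$ and the disturbance-estimating scheme of [6] are not covered by our incremental stability results.

## VI. Appendix

Two instrumental lemmas are needed. We write $\bar U=(\bar u,\dots,\bar u)$.

**Lemma 1.** *Let $g(V,p)$ be continuous, with $V$ in a compact ball. Suppose that $g(\cdot,p_0)$ has a unique minimizer $V_0$, interior to the ball, that $g$ is smooth near $(V_0,p_0)$, and that $\nabla_V^2g(V_0,p_0)\succ0$. Then, for $p$ near $p_0$, the minimizer is unique, has a positive definite Hessian, and depends smoothly on $p$.*

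*Proof.* By compactness and continuity, all minimizers tend to $V_0$ as $p\to p_0$. Near $V_0$, the implicit function theorem gives exactly one solution of $\nabla_Vg=0$, and it is smooth in $p$. ∎

**Lemma 2.** *Let the network be certified, $P\succ0$, and $\bar u$ interior. For $\varepsilon\ne0$ put*
$$f_\varepsilon(\zeta,v)=\frac{f(\bar\chi+\varepsilon\zeta,\bar u+\varepsilon v)-\bar\chi}{\varepsilon},\qquad J_\varepsilon(\zeta,V)=\frac{J(\bar\chi+\varepsilon\zeta,\bar U+\varepsilon V)}{\varepsilon^2}.$$
*Regard these as functions also of $\varepsilon$ and of the weights, near their given values. Then:*

*(i) $f_\varepsilon$ extends smoothly to $\varepsilon=0$, where it is the linearization of $f$.*

*(ii) $J_\varepsilon$ extends continuously, $J_0$ being the cost (7) along the linearization. It is smooth wherever both entries of the terminal vector $\Delta$ are nonzero.*

*(iii) For bounded $\zeta$ and small $\varepsilon$, all minimizers $V$ lie in a fixed ball, on which the input constraints are inactive.*

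*Proof.* By (4) the Jacobian of $f$ in $\chi$ at the equilibrium is Schur, so $\bar\chi$ is smooth in the weights. Claim (i) follows from
$$f_\varepsilon(\zeta,v)=\int_0^1Df(\bar\chi+t\varepsilon\zeta,\bar u+t\varepsilon v)(\zeta,v)\,dt.$$
Since $\Delta(\varepsilon\zeta)=|\varepsilon|\Delta(\zeta)$, the function $J_\varepsilon$ is the cost (7) along $f_\varepsilon$ with zero set-point, which gives (ii). For (iii), every minimizer satisfies $\lambda_{\min}(R)\|V\|^2\le J_\varepsilon(\zeta,0)$. ∎

### Proof of Proposition 1

All entries of $A_\delta$ are positive and $P=q'\sum_{k\ge0}(A_\delta^k)^TA_\delta^k$, so $p_{12}>0$. For a symmetric 2×2 matrix $S$ with $s_{12}\ge0$,
$$\operatorname{diag}\big((Sv)_i/v_i\big)-S=s_{12}\begin{bmatrix}v_2/v_1&-1\\-1&v_1/v_2\end{bmatrix}\succeq0.$$
Taking $S=P$ gives $P_d\succeq P$ and $P_dv=Pv$. Now take $S=A_\delta^TP_dA_\delta+q'I$. Since $A_\delta v$ is a multiple of $v$, we have $Sv=(A_\delta^TPA_\delta+q'I)v=Pv=P_dv$. Hence $S\preceq P_d$, and (8) follows from $q'>q$. ∎

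### Proof of Theorem 1

*(a)* If $p_{12}\ge0$, then $\|\cdot\|_P$ is nondecreasing on the nonnegative quadrant. Thus $\|\Delta(\cdot)\|_P$ is a norm, and (4) and (8) give, for $\chi\in\hat{\mathcal X}$,
$$\|\Delta(f(\chi,\bar u)-\bar\chi)\|_P^2\le\|\Delta(\chi-\bar\chi)\|_P^2-\|\chi-\bar\chi\|_Q^2.$$
Let $\Psi(\chi)=\min_U\sqrt{J(\chi,U)}$ and let $u$ be an optimal first move. Shifting the optimal sequence and appending $\bar u$, as in [14], yields
$$\Psi(f(\chi,u))^2\le\Psi(\chi)^2-\|\chi-\bar\chi\|_Q^2.$$

The function $\sqrt J$ is a norm of a smooth function of $(\chi,U)$, so $\Psi$ is Lipschitz on $\hat{\mathcal X}$. Since $\Psi(\bar\chi)=0$, we have $\|\chi-\bar\chi\|_Q\le\Psi(\chi)\le c\|\chi-\bar\chi\|$. Therefore $\Psi(f(\chi,u))\le\lambda_1\Psi(\chi)$ for some $\lambda_1\in(0,1)$.

On the relevant compact sets $\hat f$ is Lipschitz in its last argument, and $\hat f(\cdot,\cdot,0)=f$. With $e=\hat\chi-\chi$, using also (6), we get
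$$\Psi(\hat\chi^+)\le\lambda_1\Psi(\hat\chi)+c\|e\|+c\|w\|,\qquad\Delta(e^+)\le\hat A\Delta(e)+c\|w\|\begin{bmatrix}1\\1\end{bmatrix}.$$
As $\hat A$ is nonnegative and Schur, iterating the second inequality and then the first proves (11).

*(b)* Write $\xi_{(0)}=u$. Let all forget and input gates equal $1/2$, and choose the other terms as follows.

| Neuron | Candidate | Output gate |
|---|---|---|
| $j=1,\dots,N$ | $\tanh\xi_{(j-1)}$ | $\sigma(\ln3)=3/4$ |
| $N+1$ | $\tanh(\tfrac3{20}\xi_{(N-1)}+\xi_{(N)})$ | $\sigma(0)=1/2$ |

Then $\|U_c\|\le23/20$, $\alpha=\|U_c\|/2$, and
$$A_\delta=\begin{bmatrix}1/2&\alpha\\3/8&3\alpha/4\end{bmatrix},\qquad\rho(A_\delta)=\tfrac12+\tfrac34\alpha<1.$$
The vector $h=[3\ \ {-4}]^T$ satisfies $h^TA_\delta=0$. Hence, if $P_0$ is admissible, so is $P=P_0+Khh^T$ for every $K>0$. The added terminal cost is $K(3\|x_N\|-4\|\xi_N\|)^2$.

Let $\zeta^+=A\zeta+Bv$ be the linearization at the origin, and let $x_*$ be the last cell state after $N$ steps. At that time
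$$9\|x_N\|^2-16\|\xi_N\|^2=5x_*^2.\tag{13}$$
The input needs $N$ steps to reach the last cell. Thus $x_*=\ell^T\zeta+bv_0$ with $b\ne0$, independently of the later moves. Put $\Gamma=A-B\ell^T/b$.

For $j\le N$, after one step the linearization reads $\xi_{(j)}^+=\frac12\xi_{(j)}+\frac38\xi_{(j-1)}$, with $\xi_{(j)}=\frac34x_{(j)}$. It has the solution $\xi_{(j)}(k)=(-3/20)^j(-2)^k$, $0\le j\le N$, along which the last neuron stays at zero. This solution obeys $v=-\ell^T\zeta/b$, so $-2$ is an eigenvalue of $\Gamma$.

For $\|\zeta\|=1$, the sequence $(-\ell^T\zeta/b,0,\dots,0)$ makes the added cost vanish, by (13). The minimum of $J_0$ is therefore bounded independently of $K$. So are the minimizers, and they satisfy $\big|3\|x_N\|-4\|\xi_N\|\big|\le cK^{-1/2}$. By (13),
$$|\ell^T\zeta+bv_0|\le cK^{-1/4}.$$
For fixed $K$, Lemma 2 shows that limit points of minimizers of $J_\varepsilon$, as $\varepsilon\to0$, minimize $J_0$. By compactness of the unit sphere, for any $\eta>0$ we can thus choose $K$ and then $\varepsilon_0$ so that every optimal first move $u$ satisfies
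$$\|f(\chi,u)-\Gamma\chi\|\le\eta\|\chi\|\qquad\text{for }\|\chi\|\le\varepsilon_0.\tag{14}$$

Pick $\varrho\in(1,2)$ different from the moduli of the eigenvalues of $\Gamma$. Split $\chi=\chi_u+\chi_s$ along the eigenvalues of modulus above and below $\varrho$. In suitable norms, $|\Gamma\chi_u|\ge\varrho_+|\chi_u|$ and $|\Gamma\chi_s|\le\varrho_-|\chi_s|$, with $\varrho_-<\varrho<\varrho_+$. For small $\eta$, (14) gives
$$|\chi_u^+|-|\chi_s^+|\ge\varrho\,(|\chi_u|-|\chi_s|).$$
If $w=0$ and $\hat\chi(0)=\chi(0)$, the estimate is exact at all times, for any gains. Every such solution with $|\chi_u(0)|>|\chi_s(0)|$ therefore leaves the ball of radius $\varepsilon_0$, however close to the origin it starts. Finally, $p_{12}<0$ for large $K$. ∎

### Proof of Theorem 2

For diagonal $P$ the cost is smooth. Also $J(\bar\chi,\bar U)=0$ and $J(\bar\chi,U)\ge\lambda_{\min}(R)\|U-\bar U\|^2$, and minimizers stay near $\bar U$ when $\hat\chi$ is near $\bar\chi$. By Lemma 1, the loop is a smooth map $z^+=\Phi(z,w)$ near $(\bar z,0)$.

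Let $F$ be its Jacobian in $z$ at that point. Differentiating (11) with $w=0$ along segments of $\mathcal Z$ issuing from $\bar z$ gives $\|F^kh\|\le c\lambda^k\|h\|$ for $h\in\mathcal Z-\bar z$. These vectors span the state space, so $F$ is Schur.

Hence there are a norm $|\cdot|$, a closed ball $\mathcal N$ about $\bar z$ in this norm, $\lambda_2<1$ and $\bar w>0$ such that
$$|\Phi(z_1,w_1)-\Phi(z_2,w_2)|\le\lambda_2|z_1-z_2|+c\|w_1-w_2\|\tag{15}$$
for $z_i\in\mathcal N$ and $\|w_i\|\le\bar w$. After reducing $\bar w$, the ball $\mathcal N$ is invariant, and (a) follows.

By (11), after a further reduction of $\bar w$, all solutions from $\mathcal Z$ enter $\mathcal N$ within a common time $k_0$. Then (15) and the contraction principle on $\mathcal N\cap\mathcal Z$ give (b).

For (c), the part of $J$ that does not involve $R$ has bounded second derivatives on $\hat{\mathcal X}\times\mathcal U^N$. For large $\lambda_{\min}(R)$ the problem is uniformly strongly convex, so its minimizer is Lipschitz in $\hat\chi$. The loop is then Lipschitz in $(z,w)$ on all of $\mathcal Z$. Using this for the first $k_0$ steps and (15) afterwards proves (1). ∎

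### Proof of Theorem 3

*Step 1: the network.* Start from the given network. Set its input weights to zero, and replace each bias entry by its absolute value plus $u_{\max}$ times the absolute sum of the removed row. This leaves (3) unchanged. We call these neurons the passive block.

Let $M=N+m$, take small $\mu,h>0$ and $b\in(0,1]$, and put
$$t=\tanh(\tanh\mu),\qquad a=\mu t/4,\qquad\varsigma=\operatorname{sign}p_{12}.$$
Define $c_0,\dots,c_M$ by the polynomial identity
$$\sum_{j=0}^Mc_ja^jT^j=2h\,T^{N-1}(1-T/2)(1-2\varsigma T^m).\tag{16}$$
Add $M+2$ neurons, labelled $1,\dots,M,\diamond,*$ and not connected to the passive block. Their forget and input gates equal $1/2$. With the convention $\xi_{(0)}=t/2+bu$, their other terms are as follows.

| Neuron | Candidate | Output gate |
|---|---|---|
| $j=1,\dots,M$ | $\tanh\mu$ | $\sigma(\mu(\xi_{(j-1)}-t/2))$ |
| $\diamond$ | $\tanh\mu$ | $\sigma(\mu(\xi_\diamond-t/2))$ |
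| $*$ | $\tanh\sum_{j=0}^Mc_j(\xi_{(j)}-t/2)$ | $1/2$ |

The output is $y=\xi_{(1)}$. The gains are $L_f=L_i=0$, while $L_o$ has the single nonzero entry $\mu$ in row $\diamond$. At $\bar u=0$, neuron $*$ rests at zero and the other new neurons rest at $(\tanh\mu,\,t/2)$.

Given $\mu$, choose $h$ so that all $|c_j|\le\mu$. Every norm entering $A_\delta$ or $\hat A$ is the maximum of its values on the two blocks. The new block contributes zero for the indices $f,i$. It contributes $O(\mu)$ for the indices $c,o$, where the passive block contributes positive values. For small $\mu$, therefore, the comparison matrix is unchanged and $\hat A=A_\delta$.

For arbitrary gains, the gate bounds in $\hat A$ are at least those in $A_\delta$, by the triangle inequality. Also $\|U_\star-L_\star C\|\ge\|U_\star\|$, because $C$ vanishes on the passive block. Thus $\hat A\ge A_\delta$ entrywise, and our gains minimize $\|\hat A\|$.

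We now fix $\mu$ and $h$. The number $b$ is chosen in Step 3.

*Step 2: the magnified loop.* Divide all deviations from the set-point by the constant offset $w$, and write $u=wv$. As in Lemma 2, the plant and observer equations extend smoothly to $w=0$. There they become their linearizations, driven by a unit offset, and the controller minimizes $J_0$. Steps 2 and 3 concern this limiting loop, and the state symbols denote magnified deviations.

The estimation error obeys an affine recursion that does not involve $v$ and is Schur by (6). Its equilibrium has a single nonzero entry, equal to $a/(1-a)$, in the coordinate $\xi_\diamond$. In the plant, the passive block, neuron $\diamond$ and the cell states of neurons $1,\dots,M$ form an autonomous Schur linear system.

Let $\mathcal S$ be the affine subspace on which this last system is at zero and the error is at its equilibrium. It is invariant for all inputs, and the dynamics transversal to it are autonomous, linear and Schur. On $\mathcal S$ the remaining plant coordinates obey
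$$\xi_{(j)}^+=a\,\xi_{(j-1)},\qquad x_*^+=\tfrac12x_*+\tfrac12\sum_{j=0}^Mc_j\xi_{(j)},\qquad\xi_*^+=\tfrac12x_*^+,\qquad\xi_{(0)}=bv.\tag{17}$$
The predictions follow (17) too, and contain in addition a component $\xi_\diamond$ that does not depend on the inputs. Its terminal value is $\eta=a^{N+1}/(1-a)>0$. The only predicted cell deviation that can be nonzero is $x_*$.

*Step 3: periodic solutions of the limiting loop.* Put
$$\theta=|p_{12}|\,\eta\,h\,b^2/R.$$
Write $v=(\theta/b)\tilde v$, and write the state of (17) as $\theta\omega$. Then $\omega^+=A_0\omega+B_0\tilde v$, where $A_0$ is Schur and $A_0,B_0$ do not depend on $b$ or $R$.

By (16), with $T$ read as the unit delay, the transfer function from $\tilde v$ to $x_*/\theta$ is
$$h\,T^N(1-2\varsigma T^m).\tag{18}$$
In particular, the terminal value of $x_*$ is $\theta h(\tilde v_0+\ell^T\omega)$ for a fixed vector $\ell$, independently of the later moves.

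Subtract from $J_0$ its constant terms and divide by $R\theta^2/b^2=|p_{12}|\eta h\theta$. The result is
$$g=\|\tilde V\|^2+\theta S_1(\omega,\tilde V)+2\varsigma\,|\tilde v_0+\ell^T\omega|\sqrt{1+\theta^2S_2(\omega,\tilde V)},\tag{19}$$
where $S_1,S_2$ are nonnegative quadratic forms independent of $b$ and $R$. For bounded $\omega$ and small $|\theta|$, the minimizers of $g$ lie in a fixed ball.

Fix $s$, and let $\omega_s(k)$ be the periodic response to $\tilde v=s$. By (18) and $s(k-m)=s(k)$, we have $\ell^T\omega_s(k)=-2\varsigma s(k)$. At $\theta=0$ and $\omega=\omega_s(k)$, the later moves are zero and the first one minimizes
$$\tilde v_0^2+2|\tilde v_0-2s(k)|\quad\text{if }\varsigma=1,\qquad\qquad\tilde v_0^2-2|\tilde v_0+2s(k)|\quad\text{if }\varsigma=-1.$$
The first function is strictly convex and stationary at $s(k)$. The second is the minimum of two parabolas, with least values $-5$ at $s(k)$ and $3$ at $-s(k)$. In both cases the unique minimizer is $\tilde v_0=s(k)$. There the argument of the absolute value is nonzero and the Hessian of $g$ is $2I$. At $\theta=0$, this minimizer does not change under small changes of $\omega$.

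By Lemma 1, the $m$-step closed-loop map on $\mathcal S$ is smooth in $(\omega,\theta)$ near $(\omega_s(0),0)$. At $\theta=0$ it fixes $\omega_s(0)$ and has the Schur Jacobian $A_0^m$. The implicit function theorem therefore gives, for $0<\theta\le\theta_0$, an $m$-periodic solution such that:

- the $m$-step Jacobian on $\mathcal S$ is Schur;
- $s(k)v(k)>0$ for all $k$;
- each minimizer is unique, has a positive definite Hessian, and gives a nonzero terminal value of $x_*$.

There are finitely many sequences $s$, so one $\theta_0$ serves for all of them. Choose $b$ so that $\theta\le\theta_0$ for $R=r_0$. The same then holds for every $R\ge r_0$.

*Step 4: return to the nonlinear loop.* Fix such an $R$. Along the solutions just found, both entries of the terminal vector $\Delta$ are nonzero, since $x_*\ne0$ and $\xi_\diamond=\eta$. By Lemmas 1 and 2, near these solutions the minimizer is unique and unconstrained. It is smooth in the full magnified state, in $w$, and in the weights. Hence the $m$-step map is smooth in these variables and in the gains.

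At $w=0$ and the nominal parameters, the Jacobian of this map is block triangular with respect to $\mathcal S$. Its diagonal blocks are Schur, by Steps 2 and 3. A second application of the implicit function theorem gives a locally exponentially stable $m$-periodic solution for all small $w$ and all nearby weights and gains.

In magnified variables this solution is bounded. The products $s(k)v(k)$ are bounded away from zero, and so are those of $s(k)$ with the next output deviation, whose nominal value is $abv(k)$. Multiplying by $w$ gives the stated estimates for $w>0$. For $w<0$, use the solution associated with $-s$.

Finally, a periodic solution satisfies $\max_k|x_{(j)}|\le\bar\sigma^f\max_k|x_{(j)}|+\bar\sigma^i\bar\sigma^c$ in the original variables, and likewise for the observer. It therefore lies in $\mathcal Z$. ∎

### Proof of Theorem 4

If the norm comes from an inner product, the control law is linear. A stable linear loop is δISS.

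Assume now that it does not, so that $n\ge2$. The convex function $\frac12|\cdot|^2$ is differentiable on a set $\Omega\subset\mathbb R^n\setminus\{0\}$ of full measure. Its gradient $g$ satisfies $g(v)^Tv=|v|^2$ and $g(v)^T\chi\le|v||\chi|$ for all $\chi$. Thus, for $v\in\Omega$, the matrix
$$\Pi_v=v\,g(v)^T/|v|^2$$
has induced norm one and fixes $v$.

*Step 1.* We claim that there are $v,p_1,p_2\in\Omega$ with
$$\big(g(p_1)-g(p_2)\big)^T(\Pi_v-I)(p_1-p_2)>0.\tag{20}$$
Suppose not. Let $Y$ be a standard Gaussian vector, and let $H$ be the Hessian at zero of the smooth function $\chi\mapsto\frac12\mathbb E|\chi+Y|^2$. Integration by parts gives $\operatorname{tr}H=\mathbb E[g(Y)^TY]=\mathbb E|Y|^2>0$.

Apply the negation of (20) to $p_1=Y+th$ and $p_2=Y$, take expectations, divide by $t^2$, and let $t\to0$. This yields
$$h^TH(\Pi_v-I)h\le0\qquad\text{for all }h\in\mathbb R^n,\ v\in\Omega.$$
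This quadratic form in $h$ vanishes at $h=v$, so its gradient vanishes there too. That is,
$$Hv=g(v)\,\frac{v^THv}{|v|^2}.$$
Hence the locally Lipschitz function $v^THv/|v|^2$ has zero gradient almost everywhere on the connected set $\mathbb R^n\setminus\{0\}$. It is constant, and the constant is positive because $\operatorname{tr}H>0$. The norm then comes from an inner product, a contradiction.

*Step 2.* Take $v,p_1,p_2$ as in (20), and put $h=p_1-p_2$ and $\gamma=g(p_1)-g(p_2)$. Choose $\lambda\in(0,1)$ so that $X=\lambda\Pi_v-I$ still satisfies $\gamma^TXh>0$. For $b\in\mathbb R^n$ consider
$$A=I+\varepsilon X,\qquad B=\sqrt\varepsilon\,b,\qquad Q=\varepsilon^2I,\qquad R=1.$$
The induced norm of $A$ is at most $1-\varepsilon(1-\lambda)$, so the design is compatible for small $\varepsilon>0$.

For $j=1,2$, start from $\chi_N=p_j$ and $\psi_N=g(p_j)$, and compute backwards
$$u_i=-B^T\psi_{i+1},\qquad\chi_i=A^{-1}(\chi_{i+1}-Bu_i),\qquad\psi_i=A^T\psi_{i+1}+Q\chi_i.$$
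These are the optimality conditions of the strictly convex problem (12). Thus $u_0$ is the control applied at $\chi_0$, and $\chi_0$ is a closed-loop equilibrium exactly when
$$d=-\varepsilon F_j(\varepsilon,b),\qquad F_j=X\chi_0-bb^T\psi_1.$$

The vectors $\chi_i$ and $\psi_i$ depend on $B$ only through $BB^T=\varepsilon bb^T$, so $F_j$ is smooth near $\varepsilon=0$. At $\varepsilon=0$ we have $F_1-F_2=Xh-bb^T\gamma$, which vanishes at $b_0=Xh/\sqrt{\gamma^TXh}$. Its derivative in $b$ there is $-(b_0^T\gamma)I-b_0\gamma^T$, and this matrix is invertible because $b_0^T\gamma>0$.

By the implicit function theorem, for small $\varepsilon>0$ there is $b$ near $b_0$ with $F_1=F_2$. The two states $\chi_0$ are then equilibria for the same disturbance $d_0=-\varepsilon F_1$. They are distinct, being close to $p_1\ne p_2$. The control law commutes with multiplication by any real $t$, so their multiples by $t$ are equilibria for $d=td_0$. ∎
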